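\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\risk}[1]{\underline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Square-Root Regret Bounds for Small Polyhedral Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every consistent polyhedral surrogate loss has a linear surrogate regret bound, with a constant that depends on the surrogate. We ask how many linear pieces are needed to make this constant reasonable. For pairwise clustering and ranking of $n$ items, we show that polynomially many pieces do not even suffice to beat the square root. Any polyhedral surrogate of size $2^{n^{o(1)}}$ permits target regret $\epsilon^{1/2+o(1)}$ at surrogate regret $\epsilon$, throughout the range $2^{-n^{o(1)}}\le\epsilon\le 1/n$. The exponent is tight. The bound holds for every link and prediction dimension, and uses no complexity assumption. It also extends to a target that is easy to optimize: for spectral clustering, small polyhedral surrogates remain at the square root, while a small semidefinite surrogate has a linear bound with constant $n$.
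\end{abstract}

\section{Introduction}

A learner facing a discrete target loss $\ell$ usually minimizes a convex surrogate $L$, and then converts its predictions with a link $\psi$. What is lost in the conversion is measured by a \emph{regret transfer function} $\zeta$, which satisfies
\begin{equation}\label{eq:transfer}
R_\ell(\psi\circ h;\D)\le\zeta\big(R_L(h;\D)\big)
\end{equation}
for all hypotheses $h$ and data distributions $\D$. Here $R$ denotes regret against the Bayes optimal hypothesis.

Frongillo and Waggoner~\cite{fw} found a sharp contrast between two kinds of surrogates. A consistent \emph{polyhedral} (convex and piecewise-linear) surrogate always admits $\zeta(\epsilon)=\alpha\epsilon$ for some constant $\alpha$. A smooth and locally strongly convex one can do no better than order $\sqrt\epsilon$. They took this as evidence that polyhedral surrogates are often the best choice.

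Their linear bound places no limit on the number of pieces of $L$, or on $\alpha$. In structured prediction one needs both to be moderate. The standard construction makes $\alpha$ polynomial in the number of labels, but it may use exponentially many pieces. We therefore ask: \emph{what regret transfer can a polyhedral surrogate of small size achieve?}

The \emph{size} of a surrogate is the number of inequalities needed to write it as a linear program, which is at most its total number of affine pieces. Since multiplying $L$ by a constant rescales $\zeta$, we \emph{normalize} surrogates to have Bayes risk at most $1$. From now on, $\zeta$ is the smallest nondecreasing function satisfying~\eqref{eq:transfer}.

Our first result concerns two standard targets with $0$-$1$ losses on pairs of items. In \emph{clustering}, one splits $n$ items into two groups, and a label says whether some pair belongs together. In \emph{ranking}, one orders the items, and a label says which member of some pair should come first.

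\begin{theorem}[Square root for small polyhedral]\label{thm:main}
Let $\ell$ be the clustering or ranking loss on $n$ items. Let $L$ be a normalized polyhedral surrogate of size $2^{n^{o(1)}}$, with any link. If $2^{-n^{o(1)}}\le\epsilon\le1/n$, then
\[\zeta(\epsilon)\ge\epsilon^{1/2+o(1)}.\]
For each such $\epsilon$, some normalized polyhedral surrogate of size $\mathrm{poly}(n,1/\epsilon)$ has $\zeta(\epsilon)\le\epsilon^{1/2-o(1)}$.
\end{theorem}

Thus, at every inverse-polynomial accuracy and far beyond, small polyhedral surrogates have no better exponent than the logistic loss. Both targets are NP-hard to optimize, and one might suspect that this is the cause. Our second result shows that the obstruction is present without any such hardness. In \emph{spectral clustering}, the report ranges over a sphere instead of $\{\pm1\}^n$, and an optimal report is an eigenvector.

\begin{theorem}[Semidefinite beats polyhedral]\label{thm:sep}
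Let $\ell$ be the spectral clustering loss on $n$ items, with $4\mid n$. There is a normalized convex surrogate, evaluated by one $n\times n$ eigenvalue computation, with $\zeta(\epsilon)\le n\epsilon$ for all $\epsilon$. Every normalized polyhedral surrogate of size $2^{n^{o(1)}}$, with any link, has
\[\zeta(\epsilon)\ge n^{-3}\epsilon^{1/2+o(1)}\qquad\text{for }2^{-n^{o(1)}}\le\epsilon\le1.\]
The same holds for a finite set of reports, with $n\epsilon+2^{-n}$ in place of $n\epsilon$.
\end{theorem}

The lower bounds come from one observation. We perturb the label distribution by a sum of $j$ random rank-one terms. For the target, the effects of these terms add up. A small linear program, however, responds as if they had largely canceled, leaving about $\sqrt j$ times one term. Repeating the perturbation on finer and finer scales turns the difference between $j$ and $\sqrt j$ into a difference of exponents.

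Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds. Section~\ref{sec:constant} returns to the constant $\alpha$. For clustering, either the size or the constant must be $\exp(\Omega(n^{1/4}/\log n))$.

\subsection{Literature on regret bounds and small linear programs}

The general theory of surrogate regret bounds for classification goes back to Zhang~\cite{zhang} and Bartlett, Jordan, and McAuliffe~\cite{bjm}. Finocchiaro, Frongillo, and Waggoner~\cite{ffw} construct a consistent polyhedral surrogate for every discrete target. Linear bounds with explicit constants are known for max-min margin losses~\cite{nbr}. They are also known for certain smooth losses that are not strictly convex~\cite{cao,mz}. The general constructions in~\cite{ffw,nbr,cao} build the whole target Bayes risk into the surrogate, and give no polynomial bound on size.

The square-root lower bound of~\cite{fw} has counterparts for smooth margin and multiclass losses~\cite{mmz}, and for probability estimation with proper losses~\cite{bt}. None of these applies to polyhedral surrogates for a discrete target. Osokin, Bach, and Lacoste-Julien~\cite{osokin} stressed that constants in regret bounds can be exponential and that scale must be fixed; their lower bounds concern a quadratic surrogate. Duchi, Mackey, and Jordan~\cite{dmj} rule out efficiently minimizable consistent surrogates for ranking, assuming $\mathrm P\ne\mathrm{NP}$ and a link that sorts scores. Bounds on prediction dimension~\cite{ra} are unconditional, but never exceed the number of labels, which here is below $n^2$.

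Our notion of size is extension complexity~\cite{yannakakis}. The cut polytope has exponential extension complexity~\cite{fmptw}, and the semidefinite cone is hard to approximate by small linear programs~\cite{bfps,fawzi}. Such results constrain surrogates whose Bayes risk is close to the target's. A regret bound requires no such closeness. For example, the surrogate Bayes risk may be the target's plus a much larger concave function, as in~\cite{cao}. Geometrically this is a Minkowski sum, and Hertrich and Loho~\cite{hl} show that a sum can have much smaller extension complexity than a summand.

We borrow two tools from this literature. Testing a nonnegative factorization against a signed density follows Chan, Lee, Raghavendra, and Steurer~\cite{clrs}. Controlling the quadratic part of each factor by hypercontractivity follows Fawzi~\cite{fawzi}, which is the closest work in technique. The new step is an inequality that compares an \emph{arbitrary} small linear program with itself on two scales (Lemma~\ref{lem:round}). It makes no reference to the target, and so it can be iterated.

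\section{Preliminaries}

\paragraph{Losses and regret.}
We use the notation of~\cite{fw}. The label set $\Y$ is finite. A loss $f$ assigns to each report $r$ a vector $f(r)\in\reals^\Y_+$. For a distribution $p$ on $\Y$, the Bayes risk and conditional regret are
\[\risk f(p)=\inf_r\ip{p}{f(r)},\qquad R_f(r,p)=\ip{p}{f(r)}-\risk f(p).\]
The Bayes risk is concave. For $(X,Y)\sim\D$, with $p_X$ the conditional law of $Y$, we set $R_f(h;\D)=\E\, R_f(h(X),p_X)$. We assume the feature space has at least two points.

A surrogate $L$ is a loss with reports in some $\reals^d$. It is \emph{normalized} if $\risk L(p)\le1$ for all $p$. Given a link $\psi$ from $\reals^d$ to target reports, we write
\[\zeta(\epsilon)=\sup\{R_\ell(\psi\circ h;\D): R_L(h;\D)\le\epsilon\}.\]
Consistency means that $\zeta(\epsilon)\to0$ as $\epsilon\to0$. Our lower bounds do not assume it.

\paragraph{Target problems.}
Let $N=\binom n2$. For clustering, a label is a triple $(a,b,\sigma)$ with $1\le a<b\le n$ and $\sigma\in\{\pm1\}$. The reports form a set $Z$, and
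\begin{equation}\label{eq:target}
\ell(z)_{(a,b,\sigma)}=\tfrac14(z_a-\sigma z_b)^2,\qquad \{\pm1\}^n\subseteq Z\subseteq\{z\in\reals^n:\|z\|_2^2=n\}.
\end{equation}
The \emph{clustering loss} takes $Z=\{\pm1\}^n$, so the loss is the indicator of $z_az_b\ne\sigma$. The \emph{spectral clustering loss} takes $Z$ to be the whole sphere. For the \emph{ranking loss}, reports are orderings of the items and labels are ordered pairs $(a,b)$ of distinct items. The loss is $0$ if $a$ precedes $b$, and $1$ otherwise.

\paragraph{Polyhedral surrogates and their size.}
A surrogate is \emph{polyhedral} if each function $u\mapsto L(u)_y$ is a maximum of finitely many affine functions.

\begin{definition}[Size]
Let $S_L=\{x\in\reals^\Y:x\ge L(u)\text{ for some }u\}$. The \emph{size} of a polyhedral $L$ is the least $s$ such that $S_L$ is an affine image of a polyhedron defined by $s$ inequalities and any number of equations.
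\end{definition}

If the coordinates of $L$ have $s$ affine pieces in total, then the size is at most $s$. It can be far smaller than the number of pieces, as for sums of hinge functions, or for structured hinge losses that maximize over a compact linear relaxation. The coefficients may be arbitrary reals.

We use size only through the following form of Yannakakis's factorization~\cite{yannakakis}.

\begin{lemma}\label{lem:factor}
If $L$ is polyhedral of size $s$, then every expected loss $u\mapsto\ip{p}{L(u)}$ has a minimizer. Moreover, there are nonnegative functions $a_i,b_i$ such that $R_L(u,p)=\sum_{i=1}^s a_i(u)b_i(p)$ for all $u$ and $p$.
\end{lemma}

We also need hypercontractivity.

\begin{fact}[{\cite[Theorem 9.21]{odonnell}}]\label{fact:hyper}
If $P$ is a polynomial of degree at most $2$ in independent uniform signs and $t\ge2$, then $(\E|P|^t)^{1/t}\le(t-1)(\E P^2)^{1/2}$.
\end{fact}

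\section{Lower Bound: Small Polyhedral Surrogates}\label{sec:lower}

Until Section~\ref{sec:other}, $n\ge8$ is a multiple of $4$, the target is any loss of the form~\eqref{eq:target}, and $L$ is a normalized polyhedral surrogate of size $s$. Proofs are in Appendix~\ref{app:lower}.

We study how much a Bayes risk drops under a random perturbation of magnitude $\delta$. We construct a base distribution at which two things happen:
\begin{enumerate}
\item the surrogate Bayes risk drops by little more than $\delta^2$;
\item the target Bayes risk drops by at least $\delta/(4n)$.
\end{enumerate}

For $z\in\reals^n$, let $q(z)=(z_az_b)_{a<b}\in\reals^N$. For $Q\in\reals^N$ with $\|Q\|_\infty\le\frac12$, define the distribution
\[p(Q)_{(a,b,\sigma)}=\frac{1-\sigma Q_{ab}}{2N}.\]
Let $V=\{v\in\{\pm1\}^n:\prod_a v_a=1\}$, and let $v,v_1,v_2,\dots$ be independent and uniform on $V$. Any four coordinates of $v$ are independent. Hence $q(v)$ has mean zero and identity covariance.

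For $f\in\{L,\ell\}$ and $\delta>0$ with $\|Q\|_\infty+\delta\le\frac12$, define the \emph{gap}
\[J_f(Q,\delta)=\risk f(p(Q))-\E_v\,\risk f\big(p(Q+\delta q(v))\big).\]
It is nonnegative by concavity. Comparing gaps removes the link from the problem.

\begin{lemma}\label{lem:gap}
If $J_L(Q,\delta)\le\epsilon$, then $\zeta(\epsilon)\ge J_\ell(Q,\delta)$ for every link.
\end{lemma}

\subsection{The surrogate gap is nearly quadratic}

Fix a real $t\ge2$ and an integer $j\ge t$, and put
\[\kappa=\frac1{30\,t^{3/2}\sqrt j},\qquad G_i=q(v_1)+\dots+q(v_i),\qquad G=G_j.\]
The function $D_G(v)=1+\kappa\ip{G}{q(v)}$ is a signed density on $V$ under which $q(v)$ has mean $\kappa G$. It may take negative values. The next lemma says that a fixed nonnegative test function almost never detects them. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

\begin{lemma}\label{lem:signed}
For every $b:V\to[0,1]$, we have $\E_G\big(\E_v[D_G(v)b(v)]\big)_-\le2e^{-t}$.
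\end{lemma}

By Lemma~\ref{lem:factor}, a surrogate of size $s$ involves only $s$ such test functions. Its Bayes risk therefore nearly obeys Jensen's inequality for $D_G$. This shows that $j$ steps of magnitude $\kappa\delta$ lower the Bayes risk by little more than one step of magnitude $\delta$.

\begin{lemma}\label{lem:round}
If $\|Q\|_\infty+(1+\kappa j)\delta\le\frac12$, then
\[\sum_{i=0}^{j-1}\E\, J_L(Q+\kappa\delta G_i,\ \kappa\delta)\le J_L(Q,\delta)+6se^{-t}.\]
\end{lemma}

So after a random move of the base point, shrinking $\delta$ by a factor of about $\sqrt j$ shrinks the gap by a factor of $j$. This is how a smooth function scales.

\subsection{The target gap is linear}

The base points produced by Lemma~\ref{lem:round} have the form $Q=\sum_i c_iq(v_i)$ with $c_i\ge0$. For such $Q$ and any $z\in Z$, a direct calculation gives
\begin{equation}\label{eq:expected}
\ip{p(Q)}{\ell(z)}=\frac12+\frac{\ip{Q}{q(z)}}{2N}=\frac12+\frac1{4N}\sum_ic_i\big(\ip{v_i}{z}^2-n\big).
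\end{equation}
Any report orthogonal to all the $v_i$ is therefore optimal, whatever the weights. A second moment argument, of the kind familiar from the discrepancy of random matrices (see~\cite{anw}), shows that such reports exist.

\begin{lemma}\label{lem:orth}
If $T\le n/(50\ln n)$, then with probability at least $47/48$ some $z\in V$ is orthogonal to $v_1,\dots,v_T$.
\end{lemma}

Since there is usually room for one more orthogonality constraint, each new step lowers the target Bayes risk by an amount proportional to its magnitude.

\begin{lemma}\label{lem:target}
Let $T+1\le n/(50\ln n)$. With probability at least $3/4$ over $v_1,\dots,v_T$, the following holds. For every nonnegative combination $Q$ of $q(v_1),\dots,q(v_T)$ and every $\delta>0$ with $\|Q\|_\infty+\delta\le\frac12$, we have $J_\ell(Q,\delta)\ge\delta/(4n)$.
\end{lemma}

\subsection{Combining the two gaps}

Applying Lemma~\ref{lem:round} for $k$ rounds divides the surrogate gap by $j^k$. It uses fewer than $kj$ random vectors, so Lemma~\ref{lem:target} continues to apply down to extremely small scales.

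\begin{theorem}[Quantitative lower bound]\label{thm:quant}
Let $0<\epsilon\le1$ and $t\ge\ln(24s/\epsilon)$. Let $j\ge t$ and $k\ge1$ be integers with $j^k\ge4/\epsilon$ and $kj\le n/(50\ln n)$. Then for every link,
\[\zeta(\epsilon)\ge\frac1{16n^{3/2}}\left(\frac1{30\,t^{3/2}\sqrt j}\right)^{k}.\]
\end{theorem}

Taking $j$ near $\sqrt n$ gives a simpler form, which contains the lower bound of Theorem~\ref{thm:sep}.

\begin{corollary}\label{cor:exp}
There is an absolute constant $n_0$ such that, if $n\ge n_0$, $0<\epsilon\le1$, and $\ln(24s/\epsilon)\le t\le n^{1/4}$, then for every link,
\[\zeta(\epsilon)\ge n^{-3}\epsilon^{1/2+\gamma},\qquad\text{where }\gamma=\frac{3\ln(10t)}{\ln n}.\]
\end{corollary}

\subsection{Passing to other targets}\label{sec:other}

To reach ranking, and to remove the factor $n^{-3}$ for clustering, we place a small clustering problem inside a larger target.

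\begin{definition}[Simulates]
A target $\ell'$ \emph{simulates} $\ell$ with factor $W>0$ if there are distributions $(P_y)_{y\in\Y}$ on the labels of $\ell'$, a constant $c$, and a map $\phi$ from reports of $\ell'$ to reports of $\ell$, such that
\[W\ip{P_y}{\ell'(r')}\ge c+\ell(\phi(r'))_y\qquad\text{for all }r',y,\]
and every report of $\ell$ has a preimage $r'$ for which equality holds for all $y$.
\end{definition}

\begin{lemma}\label{lem:sim}
Suppose $\ell'$ simulates $\ell$ with factor $W$. If $\ell'$ has a normalized polyhedral surrogate of size $s$ with transfer $\zeta'$, then $\ell$ has one of size at most $s+|\Y|$ with transfer $\zeta\le W\zeta'$.
\end{lemma}

\begin{lemma}\label{lem:gadget}
Clustering on $n_1\ge2$ items is simulated by clustering on $n\ge n_1$ items with factor $1$, and by ranking on $n\ge4n_1^2$ items with factor at most $9n_1^4$.
\end{lemma}

The lower bound of Theorem~\ref{thm:main} follows by applying Corollary~\ref{cor:exp} to a suitable $n_1=n^{o(1)}$.

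\section{Upper bounds}\label{sec:upper}

We now show that the exponent $1/2$ is tight, and that the lower bound needs both smallness and polyhedrality. The constructions are variants of standard ones, and are verified in Appendix~\ref{app:upper}. In the first two, $\ell$ is any discrete target with $m\ge2$ labels and values in $[0,1]$.

A piecewise-linear approximation of the log loss gives the second half of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:log}
For each $\epsilon\in(0,\frac12]$, there are a normalized polyhedral surrogate of size $O(m^2\epsilon^{-1}\ln(m/\epsilon))$ and a link with $\zeta(\epsilon)\le2\sqrt{(1+\ln m)\epsilon}$.
\end{proposition}

Without a limit on size, a linear bound with a small constant is always available. The next statement is essentially known. It combines an embedding in the sense of~\cite{ffw} with the largest-weight link of~\cite{cao}.

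\begin{proposition}\label{prop:big}
There are a normalized polyhedral surrogate and a link with $\zeta(\epsilon)\le(m+1)\epsilon$ for all $\epsilon$.
\end{proposition}

For spectral clustering we use the usual semidefinite form of an eigenvalue problem. For $y=(a,b,\sigma)$, let $A_y=\frac14(e_a-\sigma e_b)(e_a-\sigma e_b)^\top$, so that $\ell(z)_y=z^\top A_yz$. Predictions are symmetric $n\times n$ matrices $U$ of trace $n$, an affine space that we identify with $\reals^d$. Define
\begin{equation}\label{eq:sdp}
L(U)_y=\operatorname{tr}(A_yU)+\tfrac12\big(\lambda_{\min}(U)\big)_-.
\end{equation}

\begin{proposition}\label{prop:sdp}
The surrogate~\eqref{eq:sdp} is convex, nonnegative, and normalized. Suppose every point of the sphere in~\eqref{eq:target} is within Euclidean distance $\rho\ge0$ of some report in $Z$. Link $U$ to a report within $\rho$ of $\sqrt n\,w$, where $w$ is a top unit eigenvector of $U$. Then $\zeta(\epsilon)\le n\epsilon+\rho\sqrt n$.
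\end{proposition}

For the whole sphere, take $\rho=0$. For a finite target, take $Z$ to be the union of $\{\pm1\}^n$ and a finite net with $\rho=2^{-n}/\sqrt n$. Corollary~\ref{cor:exp} applies to both, which proves Theorem~\ref{thm:sep}. For the finite target we do not claim exact consistency of~\eqref{eq:sdp}. The term $2^{-n}$ is negligible throughout the range of $\epsilon$ being compared.

\section{The constant in the linear bound}\label{sec:constant}

By~\cite[Theorem 5]{fw}, a consistent polyhedral surrogate for a discrete target satisfies $\zeta(\epsilon)\le(C_\ell H_L/\epsilon_\psi)\,\epsilon$. Here $C_\ell$ is the largest difference of target losses on one label, $H_L$ is a Hoffman constant of the surrogate, and $\epsilon_\psi$ is the separation of the link. The square-root behavior of Theorem~\ref{thm:main} must therefore stop at some scale. Theorem~\ref{thm:quant} shows that the linear bound which takes over has an enormous slope.

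\begin{theorem}[Size against constant]\label{thm:constant}
There is $c>0$ such that the following holds for all large $n$. Suppose a normalized polyhedral surrogate of size $s$ for clustering on $n$ items has $\zeta(\epsilon)\le\alpha\epsilon$ for all $\epsilon$. Then
\[\max\{s,\alpha\}\ge\exp\big(c\,n^{1/4}/\ln n\big).\]
For ranking, the same holds with $n^{1/8}$ in place of $n^{1/4}$.
\end{theorem}

The proof, in Appendix~\ref{app:constant}, takes $j$ just large enough that each round doubles the ratio of the two gaps.

Both targets have $C_\ell=1$. Hence $H_L/\epsilon_\psi\ge\exp(n^{\Omega(1)})$ for every consistent normalized polyhedral surrogate of polynomial size. The refinements proposed in~\cite{fw}, such as a change of norm or a finer treatment of the link, cannot remove this factor, because Theorem~\ref{thm:constant} bounds the best possible constant.

\section{Discussion}

For clustering and ranking, the advantage of polyhedral surrogates over smooth ones depends on having a very large number of pieces. Among surrogates with small formulations, a non-polyhedral one can have the better exponent, as spectral clustering shows. Our results concern worst-case regret transfer. They do not bound the error of a particular learning algorithm, which may do better under assumptions on the data.

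Several questions remain. We do not know the right power of $n$ in Theorem~\ref{thm:constant}. We also do not know whether small semidefinite surrogates obey an unconditional square-root bound for clustering over $\{\pm1\}^n$. Finally, perfect matching in general graphs has efficient optimization and exponential extension complexity~\cite{rothvoss}. It would be interesting to know whether it has a small polyhedral surrogate with a polynomial linear constant.

\appendix

\section{Omitted Proofs: Lower Bound}\label{app:lower}

\subsection{Factorization and gaps}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Write $S_L=\pi(P)$, where $\pi$ is affine and $P=\{w:Aw\le c,\ A'w=c'\}$, with $A$ having $s$ rows. The linear program $\min_{w\in P}\ip{p}{\pi(w)}$ has the finite value $\risk L(p)$, so it has an optimal solution $w$. Any $u$ with $L(u)\le\pi(w)$ minimizes the expected loss.

By duality, there is $b(p)\in\reals^s_+$ such that
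\[\ip{p}{\pi(w)}-\risk L(p)=\ip{b(p)}{c-Aw}\qquad\text{for all }w\in P.\]
For each $u$, choose $w_u\in P$ with $\pi(w_u)=L(u)$, and set $a(u)=c-Aw_u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $u$ be optimal for $p(Q)$, and let $p_v=p(Q+\delta q(v))$. Since $\E_v\,p_v=p(Q)$,
\[\E_vR_L(u,p_v)=J_L(Q,\delta),\qquad\E_vR_\ell(\psi(u),p_v)\ge J_\ell(Q,\delta).\]
Now maximize the second expectation over all laws of $v$ on $V$, subject to the first being at most $\epsilon$. This linear program has two constraints besides nonnegativity, so some optimal law has at most two support points. Use these points as feature values, with conditional distributions $p_v$, and take $h\equiv u$.
\end{proof}

\subsection{The surrogate gap}

\begin{proof}[Proof of Lemma~\ref{lem:signed}]
The law of $v$ has density at most $2$ with respect to the uniform law on $\{\pm1\}^n$. By Fact~\ref{fact:hyper}, for $A\in\reals^N$ and $r\ge2$,
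\begin{equation}\label{eq:moment}
\big(\E|\ip{A}{q(v)}|^r\big)^{1/r}\le2^{1/r}(r-1)\|A\|_2\le r\|A\|_2.
\end{equation}
Suppose $e\|A\|_2\le\frac12$. Expanding the exponential, and using $\E q(v)=0$ and $r^r\le e^rr!$, gives
\begin{equation}\label{eq:mgf}
\E\, e^{\ip{A}{q(v)}}\le1+\sum_{r\ge2}(e\|A\|_2)^r\le\exp\big(2e^2\|A\|_2^2\big).
\end{equation}

Let $\mu=\E\, b(v)$, let $\bar\mu=\max(\mu,e^{-t})$, and let $M=\E[b(v)q(v)]$. By H\"older's inequality, $0\le b\le1$, and~\eqref{eq:moment},
\[\|M\|_2^2=\E\big[b(v)\ip{M}{q(v)}\big]\le\mu^{1-1/t}\,t\,\|M\|_2.\]
Hence $\|M\|_2\le t\bar\mu^{1-1/t}\le et\bar\mu$.

Put $A=-2t\kappa M/\bar\mu$. Then $\|A\|_2\le2e\kappa t^2=\frac e{15}\sqrt{t/j}$. As $j\ge t$, we have $e\|A\|_2\le e^2/15<\frac12$. By~\eqref{eq:mgf} and independence,
\[\E\, e^{\ip{A}{G}}\le\exp(2e^4t/225)\le e^t.\]
Let $\xi=\ip{A}{G}/(2t)$. Since $x_+\le e^{2tx}$ for all real $x$, it follows that $\E(\xi-1)_+\le e^{-2t}e^t=e^{-t}$.

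Finally, $\E_v[D_G(v)b(v)]=\mu+\kappa\ip{G}{M}=\mu-\bar\mu\xi$, and
\[(\mu-\bar\mu\xi)_-\le\bar\mu(\xi-1)_++(\bar\mu-\mu)\le(\xi-1)_++e^{-t}.\]
Taking the expectation over $G$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $F(Q')=\risk L(p(Q'))$ and $p_v=p(Q+\delta q(v))$. By hypothesis, every argument of $F$ below has $\ell_\infty$ norm at most $\frac12$.

By Lemma~\ref{lem:factor}, we may write $R_L(u,p_v)=\sum_ia_i(u)b_i(v)$ with at most $s$ terms and nonnegative factors. Discard any $b_i$ that vanishes on all of $V$. Rescale the remaining pairs so that $\max_{v\in V}b_i(v)=1$. The functions $b_i$ depend on $Q$ and $\delta$, but not on $G$.

For each value of $G$, let $u_G$ be optimal for $p(Q+\kappa\delta G)$. All entries of these distributions lie in $[\frac1{4N},\frac3{4N}]$, so $p_v\le3p(Q+\kappa\delta G)$ coordinatewise. Since $L$ is nonnegative and normalized,
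\[R_L(u_G,p_v)\le\ip{p_v}{L(u_G)}\le3F(Q+\kappa\delta G)\le3.\]
Choosing $v$ with $b_i(v)=1$ shows that $a_i(u_G)\le3$ for every $i$.

We have $\E_vD_G(v)=1$ and $\E_v[D_G(v)q(v)]=\kappa G$. As $p(\cdot)$ is affine, this gives $\E_v[D_G(v)p_v]=p(Q+\kappa\delta G)$. Therefore
\begin{align*}
F(Q+\kappa\delta G)&=\E_v\big[D_G(v)\ip{p_v}{L(u_G)}\big]\\
&=\E_v\big[D_G(v)F(Q+\delta q(v))\big]+\sum_ia_i(u_G)\,\E_v[D_G(v)b_i(v)]\\
&\ge\E_v\big[D_G(v)F(Q+\delta q(v))\big]-3\sum_i\big(\E_v[D_G(v)b_i(v)]\big)_-.
\end{align*}
Now average over $G$. For each $v$ we have $\E_GD_G(v)=1$, so Lemma~\ref{lem:signed} yields
\[\E\, F(Q+\kappa\delta G)\ge\E\, F(Q+\delta q(v))-6se^{-t}.\]
Equivalently, $F(Q)-\E\, F(Q+\kappa\delta G)\le J_L(Q,\delta)+6se^{-t}$. Because $v_{i+1}$ is independent of $G_i$, the left side equals
\[\sum_{i=0}^{j-1}\E\big[F(Q+\kappa\delta G_i)-F(Q+\kappa\delta G_{i+1})\big]=\sum_{i=0}^{j-1}\E\, J_L(Q+\kappa\delta G_i,\kappa\delta).\qedhere\]
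\end{proof}

\subsection{The target gap}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Let $h=n/2$ and $\omega_i=\binom{2i}i4^{-i}$. We use the Wallis bounds
\[\frac1{\pi(i+1/2)}\le\omega_i^2\le\frac1{\pi(i+1/4)}\qquad(i\ge0).\]
They hold because $(i+\frac12)\omega_i^2$ decreases to $1/\pi$, while $(i+\frac14)\omega_i^2$ increases to $1/\pi$.

Fix $z\in V$. A sign vector orthogonal to $z$ differs from $z$ in $h$ places. Since $h$ is even, that vector lies in $V$. Thus $\Pr[v\perp z]=2\omega_h$.

Any $z'\in V$ differs from $z$ in an even number $2i$ of places. A sign vector $v$ is orthogonal to both exactly when the products $v_az_a$ sum to zero on these places and also on the others. Thus $\Pr[v\perp z,\ v\perp z']=2\omega_i\omega_{h-i}$. Writing $S=\ip{z}{z'}=n-4i$, we obtain
\[\theta(z,z'):=\frac{\Pr[v\perp z,\ v\perp z']}{\Pr[v\perp z]^2}\le\frac{h+1/2}{2\sqrt{(i+1/4)(h-i+1/4)}}=\left(1-\frac{S^2}{(n+1)^2}\right)^{-1/2}.\]
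By convexity, $-\ln(1-x)\le x\cdot\frac{n+1}n\ln(n+1)$ on $[0,\frac n{n+1}]$. This interval contains $S^2/(n+1)^2$. Hence
\[T\ln\theta(z,z')\le\frac{TS^2\ln(n+1)}{2n(n+1)}\le\frac{TS^2\ln n}{2n^2}\le\frac{S^2}{100n}.\]

Let $X$ count the $z\in V$ orthogonal to all of $v_1,\dots,v_T$. Let $S'$ be a sum of $n$ independent uniform signs. With $z,z'$ independent and uniform on $V$,
\[\frac{\operatorname{Var}X}{(\E X)^2}=\E\big[\theta(z,z')^T\big]-1\le2\,\E\big[e^{(S')^2/(100n)}-1\big]\le2\big(0.98^{-1/2}-1\big)<\frac1{48}.\]
The first inequality uses that $V$ is half of the cube. The second uses that the even moments of $S'/\sqrt n$ are at most those of a standard Gaussian. Chebyshev's inequality now gives $\Pr[X=0]\le1/48$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
Let $Z_0$ be the set of $z\in V$ orthogonal to $v_1,\dots,v_T$. Let $\beta$ be the conditional probability, given these vectors, that a fresh $v$ is orthogonal to no member of $Z_0$. Lemma~\ref{lem:orth}, applied to $T+1$ vectors, gives $\E\beta\le1/48$. So $\beta\le1/12$ with probability at least $3/4$.

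Assume this event. Then $Z_0$ contains some $z_0$. By four-wise independence, $\E_v\ip{v}{z_0}^4\le3n^2$. The minimum of $\ip{v}{z}^2$ over $Z_0$ is at most $\ip{v}{z_0}^2$, and it vanishes outside an event of probability $\beta$. By Cauchy--Schwarz,
\[\E_v\min_{z\in Z_0}\ip{v}{z}^2\le\sqrt{3n^2\beta}\le n/2.\]
By~\eqref{eq:expected}, every $z\in Z_0$ is optimal for $p(Q)$, and so
\[\risk\ell\big(p(Q+\delta q(v))\big)\le\risk\ell(p(Q))+\frac\delta{4N}\Big(\min_{z\in Z_0}\ip{v}{z}^2-n\Big).\]
Averaging over $v$ gives $J_\ell(Q,\delta)\ge\delta n/(8N)\ge\delta/(4n)$.
\end{proof}

\subsection{Combining the two gaps}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Note that $t\ge\ln24>2$. Let $\delta_l=\kappa^l/(4\sqrt n)$ and $Q_0=0$. In each round $l=1,\dots,k$, independently draw uniform vectors $v_{l,1},\dots,v_{l,j-1}\in V$ and a uniform index $I_l\in\{0,\dots,j-1\}$. Set
\[Q_l=Q_{l-1}+\delta_l\sum_{i=1}^{I_l}q(v_{l,i}).\]
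Since $\kappa\le\frac12$ and $2\kappa j\le\sqrt j\le\sqrt n$, for every $l$ we have
\[\|Q_l\|_\infty+(1+\kappa j)\delta_l\le\delta_0+j\sum_{i\ge1}\delta_i\le\delta_0(1+2\kappa j)\le\tfrac12.\]
So Lemma~\ref{lem:round} applies at $(Q_{l-1},\delta_{l-1})$, conditionally on the earlier rounds.

Let $g_l=\E\, J_L(Q_l,\delta_l)$. Normalization gives $g_0\le1$. Since $6se^{-t}\le\epsilon/4$, the lemma gives $g_l\le(g_{l-1}+\epsilon/4)/j$. As $j\ge2$, induction yields $g_l\le j^{-l}+\epsilon/4$, and so $g_k\le\epsilon/2$. Gaps are nonnegative, so Markov's inequality shows that $J_L(Q_k,\delta_k)\le\epsilon$ with probability at least $1/2$.

The point $Q_k$ is a nonnegative combination of the $k(j-1)$ independent vectors $q(v_{l,i})$. Also $k(j-1)+1\le kj\le n/(50\ln n)$. By Lemma~\ref{lem:target}, $J_\ell(Q_k,\delta_k)\ge\delta_k/(4n)$ with probability at least $3/4$.

Some outcome satisfies both events. For that outcome, Lemma~\ref{lem:gap} gives $\zeta(\epsilon)\ge\delta_k/(4n)=\kappa^k/(16n^{3/2})$.
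\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Take $j=\lceil\sqrt n\rceil\ge t$ and $k=\lceil\ln(4/\epsilon)/\ln j\rceil$. For large $n$ we have $k\le t$, so $kj\le2n^{3/4}\le n/(50\ln n)$. Thus Theorem~\ref{thm:quant} applies.

Since $j^\gamma\ge(10t)^{3/2}\ge30t^{3/2}$, we have $\kappa^{-1}\le j^{1/2+\gamma}$. Together with $j^{k-1}\le4/\epsilon$, this gives
\[\kappa^k\ge\kappa\,(\epsilon/4)^{1/2+\gamma}.\]
Here $\kappa^{-1}=O(n^{5/8})$, and $\gamma\le1$ for large $n$. So $\zeta(\epsilon)\ge\Omega(n^{-17/8})\,\epsilon^{1/2+\gamma}$ with an absolute implied constant, which suffices.
\end{proof}

\subsection{Other targets}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Given the surrogate and link $(L',\psi')$ for $\ell'$, define $L(u)_y=\ip{P_y}{L'(u)}$ and $\psi=\phi\circ\psi'$. Then $L$ is polyhedral, and $S_L$ is the sum of $\reals^\Y_+$ and a linear image of $S_{L'}$. Its size is therefore at most $s+|\Y|$.

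For a distribution $p$ on $\Y$, let $p'=\sum_yp_yP_y$. Then $\risk L(p)=\risk{L'}(p')\le1$ and $R_L(u,p)=R_{L'}(u,p')$. The definition of simulation gives $W\risk{\ell'}(p')=c+\risk\ell(p)$, and hence $R_\ell(\phi(r'),p)\le WR_{\ell'}(r',p')$. Replacing each conditional distribution $p_X$ by $p_X'$ shows that $\zeta\le W\zeta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
For clustering, restrict labels and reports to the first $n_1$ items.

For ranking, we adapt Karp's reduction to feedback arc set~\cite{karp}. Let $N_1=\binom{n_1}2$. Form a graph whose $4N_1$ nodes are the assignments of signs to two of the $n_1$ items. Two nodes are adjacent if they give some item different signs. An independent set has at most one node for each pair of items. Those of size $N_1$ are exactly the sets $I_z$ of all restrictions of a vector $z\in\{\pm1\}^{n_1}$.

For each node $w$, use two ranking items $w$ and $w'$. This takes $8N_1\le n$ items, and we ignore the rest. For a ranking $r$, let $I(r)$ be the set of nodes $w$ that precede $w'$. Let $B(r)$ count the ordered adjacent pairs $(w,x)$ for which $w'$ does not precede $x$.

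If adjacent nodes $w,x$ both lie in $I(r)$, then $(w,x)$ or $(x,w)$ is counted, since otherwise $w\prec w'\prec x\prec x'\prec w$. Removing one node for each counted pair thus leaves an independent set, so $|I(r)|\le N_1+B(r)$. Consequently the integer
\[K(r)=2B(r)+4N_1-|I(r)|\]
is at least $3N_1+B(r)$. If $K(r)=3N_1$, then $B(r)=0$ and $I(r)=I_z$ for some $z$, and we set $\phi(r)=z$. Otherwise $K(r)\ge3N_1+1$, and we choose $\phi(r)$ arbitrarily.

Every $z$ arises from a ranking with $K(r)=3N_1$. List first the $w'$ with $w\notin I_z$, then the $w\in I_z$, then the $w'$ with $w\in I_z$, and last the $w\notin I_z$.

For a clustering label $y=(a,b,\sigma)$, call a node \emph{wrong} if it assigns to $a,b$ signs with product $-\sigma$. There are two wrong nodes. Let $C_y(r)$ count those in $I(r)$. Then
\[K(r)+C_y(r)\ge3N_1+\ell(\phi(r))_y,\]
with equality whenever $K(r)=3N_1$. The left side is the total ranking loss of $r$ on the following list of labels:
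\begin{itemize}
\item two copies of $(w',x)$ for each ordered adjacent pair $(w,x)$;
\item $(w,w')$ for each node $w$;
\item $(w',w)$ for each of the two wrong nodes $w$.
\end{itemize}
The length $W$ of the list does not depend on $y$, and $W\le2(4N_1)^2+4N_1+2\le9n_1^4$. Take $P_y$ uniform on the list and $c=3N_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ be the size of $L$, and let $t=\ln(24(s+n^2)/\epsilon)$. The hypotheses say that $\ln t=o(\ln n)$. Let $n_1$ be the least multiple of $4$ with $\ln n_1\ge\sqrt{\ln n\cdot\ln(10t)}$. Then $n_1\to\infty$, $n_1=n^{o(1)}$, and $\ln(10t)/\ln n_1\to0$.

For large $n$, Lemmas~\ref{lem:sim} and~\ref{lem:gadget} give a normalized polyhedral surrogate for clustering on $n_1$ items, with size at most $s+n^2$ and transfer at most $9n_1^4\zeta$. Corollary~\ref{cor:exp} applies to it and gives
\[\zeta(\epsilon)\ge\tfrac19\,n_1^{-7}\,\epsilon^{1/2+o(1)}.\]
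Since $n_1=n^{o(1)}$ and $\epsilon\le1/n$, the right side is $\epsilon^{1/2+o(1)}$.

The upper bound is Proposition~\ref{prop:log} with $m=n(n-1)$.
\end{proof}

\section{Omitted Proofs: Upper Bounds}\label{app:upper}

In each case we bound conditional target regret by a concave increasing function of conditional surrogate regret. The bound on $\zeta$ then follows from Jensen's inequality. We write $d_\infty$ for distance in the $\ell_\infty$ norm.

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\eta=\epsilon/m$. Let $\varphi$ be $\eta$ plus the maximum of the tangent lines to $-\ln$ at those points $e^{-i\eta}$, $i=0,1,\dots$, that lie in $[\eta,1]$. Then $\varphi$ is $(1/\eta)$-Lipschitz. Each $x\in[\eta,1]$ has a tangent point $x'\in[x,e^\eta x]$, whose tangent lies below $-\ln x$ by $\ln(x'/x)-1+x/x'\le\eta$. Hence
\[-\ln x\le\varphi(x)\le-\ln x+\eta\qquad\text{on }[\eta,1].\]

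Let $K$ be the set of distributions on $\Y$ with all entries at least $\eta$. For $u\in\reals^\Y$, define
\[L(u)_y=\frac{\varphi(u_y)+d_\infty(u,K)/\eta}{2\ln m}.\]
Describing $S_L$ takes one inequality for each label and tangent line, and $3m$ more for the distance. This gives the stated size.

Let $\hat u$ be a point of $K$ nearest to $u$. The Lipschitz bound gives $(2\ln m)L(u)_y\ge-\ln\hat u_y\ge0$. The uniform prediction shows that $L$ is normalized. The prediction with entries $(1-\epsilon)p_y+\eta$ shows that
\[(2\ln m)\risk L(p)\le H(p)-\ln(1-\epsilon)+\eta\le H(p)+2\epsilon,\]
where $H$ is Shannon entropy. It follows that $\mathrm{KL}(p\,\|\,\hat u)\le(2\ln m)R_L(u,p)+2\epsilon$.

Link $u$ to a report that is optimal for $\hat u$. By Pinsker's inequality,
\[R_\ell(\psi(u),p)\le\|p-\hat u\|_1\le2\sqrt{(\ln m)R_L(u,p)+\epsilon}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:big}]
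Let $K$ be the convex hull of the vectors $\ell(r)$, and let $L(u)_y=u_y+d_\infty(u,K)$. If $\hat u$ is a point of $K$ nearest to $u$, then $L(u)\ge\hat u\ge0$. Also $L(\ell(r))=\ell(r)$. Hence $\risk L=\risk\ell\le1$.

By Carath\'eodory's theorem, $\hat u=\sum_r\lambda_r\ell(r)$ is a convex combination with at most $m+1$ terms. Link $u$ to a report of largest weight. Then
\[R_L(u,p)\ge\sum_r\lambda_rR_\ell(r,p)\ge\frac{R_\ell(\psi(u),p)}{m+1}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
Convexity follows from concavity of $\lambda_{\min}$. Let $\hat U=U+(\lambda_{\min}(U))_-I$. This matrix is positive semidefinite and has trace at least $n$. As $\operatorname{tr}A_y=\frac12$, we have $L(U)_y=\operatorname{tr}(A_y\hat U)\ge0$.

Fix $p$, and let $A=\sum_yp_yA_y$ and $\lambda=\lambda_{\min}(A)\ge0$. Then $\operatorname{tr}(A\hat U)\ge n\lambda$. Equality holds when $U$ is $n$ times the projection onto a bottom eigenvector of $A$. So $\risk L(p)=n\lambda\le\operatorname{tr}A=\frac12$.

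The top eigenvalue of $\hat U$ is at least $1$, so $\hat U\succeq ww^\top$. With $z=\sqrt n\,w$,
\[R_L(U,p)\ge\operatorname{tr}\big((A-\lambda I)\hat U\big)\ge w^\top(A-\lambda I)w=\frac{z^\top Az-n\lambda}n.\]
Since $\|A\|_{\mathrm{op}}\le\frac12$, replacing $z$ by $\psi(U)$ changes $z^\top Az$ by at most $\frac12\cdot\rho\cdot2\sqrt n$. Finally, $\risk\ell(p)\ge n\lambda$. Therefore $R_\ell(\psi(U),p)\le nR_L(U,p)+\rho\sqrt n$.
\end{proof}

\section{Omitted Proofs: The Constant}\label{app:constant}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
First consider clustering, with $n$ a large multiple of $4$. Put
\[t=\frac{n^{1/4}}{30},\qquad j=\lceil3600\,t^3\rceil,\qquad k=\Big\lfloor\frac t{2\ln n}\Big\rfloor,\qquad\epsilon=4j^{-k}.\]
If $\ln(6s)>t/2$, the claim holds. Otherwise, since $j\le n$, we have
\[\ln(24s/\epsilon)=\ln(6s)+k\ln j\le t.\]
Also $j\ge t$ and $kj\le3601\,t^4/(2\ln n)\le n/(50\ln n)$. Theorem~\ref{thm:quant} therefore gives $4\alpha j^{-k}\ge\kappa^k/(16n^{3/2})$. Our choice of $j$ ensures $\kappa j\ge2$, so
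\[\alpha\ge\frac{2^k}{64n^{3/2}}=\exp\big(\Omega(n^{1/4}/\ln n)\big).\]

For clustering with general $n$, apply Lemmas~\ref{lem:sim} and~\ref{lem:gadget} with $n_1=4\lfloor n/4\rfloor$. For ranking, apply them with $n_1=4\lfloor\sqrt n/8\rfloor$. These steps increase $s$ and $\alpha$ by at most polynomial factors, which are absorbed by decreasing $c$.
\end{proof}

\end{document}
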